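# EM for Clustered Mixtures of Linear Regressions: Minimax Accuracy, Global Convergence and Tight Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, the samples held by one client often come from a single hidden subpopulation. A basic model for such data is the symmetric two-component mixture of linear regressions in dimension $d$, in which each of $m$ nodes holds $n$ samples with a shared latent sign. Reisizadeh, Gatmiry and Ozdaglar showed that Expectation-Maximization (EM) estimates this model in $O(1)$ iterations if it starts near the truth, the signal-to-noise ratio (SNR) is at least $4$, and $n\gtrsim d+\log m$. We analyze the same algorithm at every SNR and for all $m,n$ with $mn\gtrsim d$. We determine the minimax rate and show that EM attains it from a warm start, without logarithmic factors or sample splitting. Under a mild extra condition, a small random initialization also attains it, whereas a random initialization of the correct norm can fail. Finally, we prove a matching lower bound on the number of iterations at bounded SNR. At fixed SNR, the iteration complexity from a warm start is $\Theta(1+\log(mn/d)/n)$.

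## 1 Introduction

Distributed learning systems pool data from clients whose distributions differ. This heterogeneity is often structured: one unobserved variable determines the distribution of everything a client records. An algorithm that respects this structure has to infer only one label per client, so it may be both faster and more accurate than one that treats the samples separately.

Reisizadeh, Gatmiry and Ozdaglar (2024) confirmed the gain in speed for EM in a mixture of linear regressions. Their theorem is local, and it requires each client to hold more samples than there are parameters. Pooling matters most in the opposite situation, where no client can solve the problem alone. We study EM in both situations.

### 1.1 Clustered MLR model

In the clustered mixture of linear regressions (C-MLR), node $j=1,\dots,m$ observes
$$y_i^j=\xi^j\langle x_i^j,\theta^*\rangle+\epsilon_i^j,\qquad i=1,\dots,n.\tag{C-MLR}$$
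The signs $\xi^j$ are uniform on $\{\pm1\}$, the covariates are $\mathcal N(0,I_d)$, and the noises are $\mathcal N(0,\sigma^2)$. All are independent, and $\sigma$ is known. We rescale so that $\sigma=1$. The SNR is then $s=\|\theta^*\|$.

*Remark 1.* The parameter is identifiable only up to sign, so we measure error by $\ell(\theta)=\min_\pm\|\theta\pm\theta^*\|$.

*Remark 2.* All of $m,n,d,s$ may vary. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ are positive and absolute, and may change from line to line.

We ask the following question.

> *For arbitrary $m$, $n$, $d$ and SNR, how accurate is EM on C-MLR data, from which initializations, and after how many iterations?*

Put $N=mn$ and $D=d+\log(1/\delta)$, where $\delta\in(0,1/2]$ is the failure probability. We show that when $N\gtrsim D$, EM reaches the accuracy
$$\varepsilon_*=\sqrt{\frac DN}+\min\Big\{\frac1{ns}\sqrt{\frac Dm},\ \frac1{\sqrt n}\Big(\frac Dm\Big)^{1/4}\Big\}.\tag{1}$$
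The first term is the error of least squares with known labels. It dominates as soon as $ns^2\ge1$.

**Contribution.** Theorem 4.1 improves the main theorem of Reisizadeh et al. (2024) in three ways.

- It removes the assumptions $s\ge4$, $n\gtrsim d$ and $n\gtrsim\log m$.
- It reduces the error in their regime by a factor of order $s$, and the bound holds for all late iterates.
- It covers random and nearly orthogonal initializations, under a condition that their assumptions imply.

Theorems 4.2 and 4.3 give matching lower bounds on the error of any estimator and, at bounded SNR, on the number of EM iterations. Proposition 4.4 shows that the scale of a random initialization matters.

**Related work.** Balakrishnan et al. (2017) introduced the population-to-sample analysis of EM that we follow. For $n=1$, Klusowski et al. (2019) enlarged the basin of attraction, Kwon et al. (2019) proved global convergence by tracking the angle to $\theta^*$, and Luo and Hashemi (2024) described the population trajectory. Still for $n=1$, Kwon et al. (2021) matched the minimax rates of Chen et al. (2014) up to logarithms. Their global theorem assumes bounded SNR and begins with a modified update. They conjectured that the factor $\log s$ in their high-SNR error bound is removable, which the case $n=1$ of Theorem 4.1 confirms.

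For clustered data, the closest follow-up to Reisizadeh et al. is Tao et al. (2024). They state local guarantees for EM with $k$ components in all regimes of $m$ and $n$, with SNR $\gtrsim\sqrt k$ and $d$ treated as a constant. They leave open the SNR threshold, the high-dimensional regime and minimax optimality. We settle these three questions for the symmetric two-component model, and we do not treat general $k$. Other algorithms for batched data appear in Kong et al. (2020), Ghosh et al. (2020) and Su et al. (2022). The last of these converges globally, with an error bound of order at least $\sqrt{d/m}$. Zhang and Weinberger (2022) found rates resembling (1) for Gaussian mixtures with Markov labels.

We borrow several ideas. The decomposition of the population update along $\theta$ and $\theta^*$ comes from the $n=1$ literature above. Deviation bounds that shrink with $\|\theta\|$ appear in Dwivedi et al. (2020) and Wu and Zhou (2021). Su et al. (2022) use VC classes to avoid sample splitting. The comparison of small iterates with the power method appears in Daskalakis et al. (2017) and Stöger and Soltanolkotabi (2021).

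## 2 Preliminaries

### 2.1 Maximum likelihood and the EM algorithm

Let $Z_j=\sum_iy_i^jx_i^j$, and let $Z$ be a generic copy. Up to a term free of $\theta$, the log-likelihood of node $j$ is $\log\cosh\langle Z_j,\theta\rangle-\frac12\sum_i\langle x_i^j,\theta\rangle^2$.

**Proposition 2.1** (Reisizadeh et al., 2024). *The population and empirical EM updates are*
$$M(\theta)=\frac1n\mathbb E\big[Z\tanh\langle Z,\theta\rangle\big],\qquad M_m(\theta)=\widehat\Sigma^{-1}\widehat v(\theta),$$
*where $\widehat v(\theta)=\frac1N\sum_jZ_j\tanh\langle Z_j,\theta\rangle$ and $\widehat\Sigma=\frac1N\sum_{i,j}x_i^jx_i^{j\top}$.*

We study $\theta_{t+1}=M_m(\theta_t)$, with the same data in every iteration. Neither update changes when a $Z_j$ is negated, so in analyzing them we take all $\xi^j=1$. Both are odd in $\theta$, so we may assume $\langle\theta_0,\theta^*\rangle\ge0$.

Write $\theta^*=su$ with $\|u\|=1$. Let $\varphi(\theta)\in[0,\pi/2]$ be the angle between $\theta$ and the line $\mathbb Ru$, and let $\mathbb B(r;\theta^*)$ be the closed ball of radius $r$ about $\theta^*$. Define
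$$q=\sqrt{1+s^2},\qquad\Gamma=\frac{ns^2}{q^2},\qquad\gamma=\min\{1,\Gamma\},\qquad\Lambda=1+ns^2,\qquad\eta=\sqrt{\frac D{m\Gamma\gamma}}.$$
The number $\Gamma$ acts as the signal strength of one node. Since $1/\gamma\asymp1+1/(ns^2)$, comparing the two entries of the minimum in (1) gives
$$\frac{(D/m)^{1/4}}{\sqrt n}\le s+\varepsilon_*,\qquad\varepsilon_*\lesssim\sqrt{\frac D{N\gamma}}=\frac{s\eta}q,\qquad\varepsilon_*\asymp\frac{s\eta}q\ \text{ if }\eta\le1.\tag{2}$$

**Proposition 2.2** (Law of one node). *Let $y\in\mathbb R^n$ be the response vector of a node, and put $R=\|y\|/q\sim\chi_n$ and $\rho=R/\sqrt n$. Then*
$$Z=R(sR+g)\,u+qR\,G,\tag{3}$$
*where $g\sim\mathcal N(0,1)$, $G\sim\mathcal N(0,I-uu^\top)$ and $y$ are independent. Hence $\mathbb EZZ^\top=nq^2\Omega$, where*
$$\Omega=I+\Gamma'uu^\top,\qquad\Gamma'=(n+1)s^2/q^2\in[\Gamma,2\Gamma].$$
*For every unit vector $v$, the isotropic vector $V=\Omega^{-1/2}Z/(q\sqrt n)$ satisfies*
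$$|\langle V,v\rangle|\le\rho Y_v\le Y_v^2,\qquad Y_v=\rho+|g|+|\langle G,v\rangle|,\qquad\mathbb EY_v^{2k}\le C^kk!.\tag{4}$$

*Proof.* Let $X$ be the node's design matrix, so that $Z=X^\top y$. Given $y$, we have $Xu\sim\mathcal N(sy/q^2,I/q^2)$, and $X(I-uu^\top)$ is independent of $(Xu,y)$. This gives (3). The rest follows from $\mathbb ER^4=n(n+2)$ and the sub-Gaussianity of $Y_v$. ∎

For initializations far from $\theta^*$, and only for those, we assume
$$\log(m/\delta)\le n\max\{1,\sqrt{m/D}\}.\tag{T}$$
This holds whenever $n\ge\log(m/\delta)$. For smaller $n$ it asks that $N\ge D\log^2(m/\delta)/n$.

### 2.2 A benchmark: the known guarantee for clustered samples

Theorem 4.1 of Reisizadeh et al. (2024) assumes that $s\ge4$, $N\gtrsim D$, $n\gtrsim D+\log m$, $n$ is sufficiently large, and $\|\theta_0-\theta^*\|\le s/14$. It concludes that one of the first $O(1+\log(N/D)/n)$ iterates has error $O(q\sqrt{D/N})$. Our result compares as follows.

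**Theorem** (Main, informal). *Let $N\gtrsim D$ and $\ell(\theta_0)\le0.9s$. Then EM reaches and keeps the minimax accuracy $O(\varepsilon_*)$. At fixed SNR this takes $\Theta(1+\log(N/D)/n)$ iterations in the worst case over $\theta_0$. Under (T), a small random initialization reaches the same accuracy.*

## 3 Analysis of Population and Empirical EM Updates

### 3.1 Population EM update

**Theorem 3.1.** *There is an absolute constant $c_1\in(0,1/2]$ such that the following hold for all $n\ge1$ and $s>0$.*

*(a) If $\langle\theta,u\rangle>0$, then $\langle M(\theta),u\rangle>0$ and $\tan\varphi(M(\theta))\le\tan\varphi(\theta)/(1+\Gamma)$.*

*(b) If $\theta\in\mathbb B(c_1s;\theta^*)$, then*
$$\|M(\theta)-\theta^*\|\le e^{-c\Gamma}\|\theta-\theta^*\|,\qquad\|M(\theta)-\theta\|\le C\gamma\|\theta-\theta^*\|.$$

The proof is in Appendix A. Part (a) is global. Part (b) needs no lower bound on $n$ or on $\|\theta-\theta^*\|$.

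### 3.2 Proof sketch

Gaussian integration by parts gives $M(\theta)=A\theta^*+B\theta$. By (3), $\langle Z,\theta\rangle$ is Gaussian given $R$. A Gaussian smoothing of $\tanh$ is concave on $[0,\infty)$, and this bounds $A/B$ from below and proves (a).

For (b), we bound the Jacobian of $M$ when $ns^2$ is bounded. When $ns^2$ is large, we clip the part of $\langle Z,\theta\rangle$ that comes from directions orthogonal to $u$. After clipping, the nodes with uncertain labels lie in a set that does not depend on $\theta$. The same device controls the empirical update.

### 3.3 Empirical EM update

We measure the generalization gap in the norm $\|v\|_*=\|\Omega^{-1/2}v\|$, which satisfies $\|v\|/\sqrt{1+\Gamma'}\le\|v\|_*\le\|v\|$. Write $\mathbb E_m$ for the average over nodes.

**Theorem 3.2** (Relative generalization gap). *Let $m\ge D$ and $N\ge CD$, and put $\zeta=C\sqrt{D/m}$. With probability at least $1-\delta$, for all $\theta\in\mathbb R^d$,*
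$$\|M_m(\theta)-M(\theta)\|_*\le\zeta\|M(\theta)\|_*+\zeta q\sqrt{D/N}\;\mathbf 1\{\|\theta\|<\sqrt{D/N}\}.\tag{5}$$
*Under (T), the last term can be dropped, and also $\|\mathbb E_mVV^\top-I\|_{\rm op}\le\zeta$.*

Near $\theta^*$, this bound only gives an error of order $s\sqrt{D/m}$. The next theorem gives the sharp error and allows $m<D$.

**Theorem 3.3** (Local contraction). *Let $\eta\le c$ and $\kappa=\max\{e^{-c\Gamma},\sqrt\eta\}$. With probability at least $1-\delta$, for all $\theta\in\mathbb B(c_1s;\theta^*)$,*
$$\|M_m(\theta)-\theta^*\|\le\kappa\|\theta-\theta^*\|+C\gamma\varepsilon_*.$$

These theorems are proved in Appendices B and C.

## 4 Main Results on the Sample-based EM Algorithm

**Theorem 4.1** (Main). *There are absolute constants $c,C>0$ such that, whenever $N\ge CD$, the following hold with probability at least $1-\delta$.*

*(i) (Weak signal.) If $\eta>c$, then for every $\theta_0$ we have $\ell(\theta_t)\le C\varepsilon_*$ for all $t\ge\max\{1,\sqrt{m/D}\}$.*

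*If $\eta\le c$, then*
$$\ell(\theta_t)\le C\varepsilon_*\quad\text{for all }t\ge C(T_0+T_*),\qquad T_*=1+\frac{\log(q/\eta)}{\min\{\Gamma,\log(1/\eta)\}},$$
*in each of the following cases.*

*(ii) (Warm start.) $\theta_0$ is any vector with $\ell(\theta_0)\le0.9s$. Here $T_0=0$.*

*(iii) (Weakly correlated start.) Condition (T) holds, and $\theta_0$ is any nonzero vector with $\cos\varphi(\theta_0)\ge C\eta$. Here*
$$T_0=\frac{\log(1/\cos\varphi(\theta_0))}{\log(1+\Gamma)}+\frac{\log_+(s/\|\theta_0\|)}{\log\Lambda}.$$

*(iv) (Random start.) Condition (T) holds, and $\theta_0$ is independent of the data and uniform on the sphere of radius $s\Lambda^{-k}$, for a given real number*
$$k\ge C\tau,\qquad\tau=1+\frac{\log(\min\{m,d\}/\delta)}{\log(1+\Gamma\min\{1,m/D\})}.$$
*Here $T_0=k$, and the probability includes the draw of $\theta_0$.*

*Remark 3.* The proof gives $\ell(\theta_{t_1+t})\le\kappa^ts+C\varepsilon_*$ for some $t_1\le C(T_0+1/\gamma)$. If $s\ge4$, then $\Gamma\asymp n$ and $\eta\asymp\sqrt{D/N}$. A warm start therefore reaches the benchmark accuracy $q\sqrt{D/N}$ in $O(1+\log(N/D)/n)$ steps. Up to constants, this contains the benchmark theorem. Under the benchmark's assumptions on $m,n,d$, with $s$ and $\delta$ fixed, condition (T) holds and $\tau,T_*=O(1)$. So $O(1)$ iterations suffice there even from a random start.

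*Remark 4.* Part (iv) allows every sufficiently small radius, so $s$ need not be known exactly. A uniform direction has $\cos\varphi\ge c\delta/\sqrt d$ with probability at least $1-\delta$. By (iii), a random start of *any* radius therefore succeeds once $\eta\le c\delta/\sqrt d$. For fixed $d$, $\delta$ and $\theta^*$, every $\theta_0$ not orthogonal to $\theta^*$ is covered once $N$ is large.

The next three results show what cannot be improved. They are proved in Appendix D.

**Theorem 4.2** (Minimax lower bound). *Let $\|\theta^\circ\|=s>0$, and let $\varepsilon_*$ be given by (1) with $D=d$. For every estimator $\widehat\theta$,*
$$\sup_{\theta^*\in\mathbb B(s/2;\theta^\circ)}\mathbb P_{\theta^*}\big(\ell(\widehat\theta)\ge c\min\{s,\varepsilon_*\}\big)\ge\tfrac12.$$

Thus, for fixed $\delta$, the rate in (ii)–(iv) is locally minimax. Taking $s=\sqrt{d/N}+(d/m)^{1/4}/\sqrt n$ shows that the rate in (i) is minimax over weak signals.

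**Theorem 4.3** (Iteration lower bound). *For every $\bar s$ there is $\bar c>0$ such that, if $s\le\bar s$ and $\eta\le\bar c$, the following holds with probability at least $1-\delta$. For every $\theta_0$ with $s/2\le\|\theta_0\|\le2s$, $\cos\varphi(\theta_0)\ge\eta$ and $\sin\varphi(\theta_0)\ge1/20$,*
$$\ell(\theta_t)\ge s\sqrt\eta\quad\text{for all }t\le\bar c\Big(1+\frac{\log(1/\cos\varphi(\theta_0))}{\log(1+\Gamma)}+\frac{\log(1/\eta)}\Gamma\Big).$$

*Remark 5.* By (2), $s\sqrt\eta/\varepsilon_*\to\infty$ as $\eta\to0$. At bounded SNR, the counts in (ii) and (iii) are therefore tight for each such initialization. For $d\ge2$, some of these initializations lie in $\mathbb B(s/14;\theta^*)$. At fixed SNR, $O(1)$ iterations suffice on that ball if and only if $\log(N/D)=O(n)$.

**Proposition 4.4** (A random start of the correct norm can fail). *Fix $s>0$ and $\delta$, and let $d\to\infty$ with $m=\lfloor d^{1/3}\rfloor$ and $n=\lfloor d^{3/4}\rfloor$. Then $\eta\to0$ and (T) holds. However, if $\theta_0$ is independent of the data and uniform on the sphere of radius $s$, then $\sup_{t\ge1}\|\theta_t\|\to0$ in probability.*

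### 4.1 Proof of Theorem 4.1

We use a bounded number of high-probability events. Replacing $\delta$ by $\delta/100$ in their proofs changes only constants, so we work on their intersection.

We choose absolute constants in this order: $\varphi_*$ small, $c_*$ small, $K_1$ large, the threshold $C_*$ in (iii) large, and then $c\le1/(4C_*)$ small. The constant in $N\ge CD$ is chosen last.

**Step 0: weak signal.** If $s\ge1$, then $\eta^2\le4D/N\le c^2$. So $\eta>c$ forces $s<1$ and $\Gamma\asymp ns^2$. It follows that $s\lesssim\sqrt{D/N}$ or $ns^2\lesssim\sqrt{D/m}$. In both cases $s\lesssim\varepsilon_*$. Lemma B.1 shows that, for every $\theta_0$ and $t\ge1$,
$$\|\theta_t\|\le C\big(s+\varepsilon_*+\min\{\|\theta_0\|,(nt)^{-1/2}\}\big).\tag{6}$$
Together with (2), this proves (i). From now on $\eta\le c$.

**Step 1: reduction to a hitting time.** We have $1-\kappa\gtrsim\gamma$ and $\varepsilon_*\lesssim\eta s$. By Theorem 3.3, $M_m$ maps $\mathbb B(c_1s;\theta^*)$ into itself, and $t$ steps after entering this ball the error is at most $\kappa^ts+C\varepsilon_*$. By (2), $\kappa^ts\le\varepsilon_*$ for $t\ge CT_*$. Since $1/\gamma\lesssim T_*$, it remains to show that the ball is entered within $C(T_0+1/\gamma)$ steps.

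Steps 2 and 3 treat (ii) and (iii) when $m\ge K_1D$. In this case
$$\zeta\le c_*\gamma.\tag{7}$$
For $\Gamma\ge1$ this follows from the choice of $K_1$, and for $\Gamma<1$ from $\sqrt{D/m}=\eta\gamma$. We use (5) without its last term. This is allowed under (T), and we justify it for (ii) at the end of Step 3. Note that in (ii), $\cos\varphi(\theta_0)\ge0.4\ge C_*\eta$ and $\|\theta_0\|\ge s/10$.

**Step 2: many nodes, the angle.** Let $x_t$ be the cotangent of the angle between $\Omega^{-1/2}\theta_t$ and $u$. While it is positive, $x_t=\cot\varphi(\theta_t)/\sqrt{1+\Gamma'}$.

By Theorem 3.1(a), the population update multiplies this cotangent by at least $1+\Gamma$. By (5), the sampling error then turns the whitened vector by at most $\arcsin\zeta$. Hence
$$x_{t+1}\ge\frac{z-2\zeta}{1+2\zeta z}\qquad\text{for every }0\le z\le(1+\Gamma)x_t.$$
Put $x_*=\cot\varphi_*$ and take $z=\min\{(1+\Gamma)x_t,2x_*\}$. For small $c_*$ the denominator is at most $1+\gamma/8$. Since $(1+\Gamma/4)(1+\gamma/8)\le1+\Gamma/2$,
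$$x_t\ge4\zeta/\Gamma\quad\Longrightarrow\quad x_{t+1}\ge\min\{(1+\Gamma/4)x_t,\ x_*\}.$$

The hypothesis holds at $t=0$ for large $C_*$, because
$$x_0\ge\frac{C_*\eta}{\sqrt{1+2\Gamma}}\ge\frac{C_*\sqrt{D/m}}{\sqrt3\,\Gamma}.$$
It persists because $x_*\ge4\zeta/\Gamma$. So $x_t\ge x_*$, and in particular $\varphi(\theta_t)\le\varphi_*$, for all $t\ge t'$, where we may take
$$\frac1\gamma\le t'\le C\Big(\frac1\gamma+\frac{\log(1/\cos\varphi(\theta_0))}{\log(1+\Gamma)}\Big).$$
Meanwhile, Lemma A.2(b) and (7) give
$$\|\theta_t\|\ge\|\theta_t\|_*\ge e^{-C\gamma t}\,\frac{\min\{\|\theta_0\|,s\}}{\sqrt{1+2\Gamma}}.\tag{8}$$
The constants in these two displays do not depend on $c_*$. Also, $\|\theta_{t'}\|\le Cs$ by (6).

**Step 3: many nodes, the norm.** Fix a unit vector $\omega$ at angle at most $\varphi_*$ from $u$, and set
$$F(r)=\langle M(r\omega),\omega\rangle=\frac1n\mathbb E\big[\langle Z,\omega\rangle\tanh(r\langle Z,\omega\rangle)\big].$$
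Then $F$ increases and $F(r)/r$ decreases.

Let $r_\pm=(1\pm c_1/2)s$. For $\varphi_*\le c_1/2$, the points $\theta_\pm=r_\pm\omega$ lie in $\mathbb B(c_1s;\theta^*)$. The first bound of Theorem 3.1(b) gives
$$\langle M(\theta_\pm)-\theta_\pm,\ \theta^*-\theta_\pm\rangle\gtrsim\gamma s^2.$$
Now $\theta^*-\theta_\pm=s(u-\omega)\mp(c_1s/2)\omega$. By the second bound, the term $s(u-\omega)$ contributes at most $C\gamma s^2\varphi_*$ to this inner product. Thus $\mp(F(r_\pm)-r_\pm)\gtrsim\gamma s$ for small $\varphi_*$. The two monotonicity properties then give an absolute constant $c_2>0$ with
$$(1+c_2\gamma)\min\{r,r_-\}\le F(r)\le(1-c_2\gamma)\max\{r,r_+\}\qquad\text{for all }r>0.$$

Let $t\ge t'$ and write $\theta_t=r\omega$. In Lemma A.1 we have $sA\le\min\{2ns^2r,2F(r)\}$. So the component of $M(\theta_t)$ orthogonal to $\omega$ has norm at most $4\varphi_*\gamma\max\{r,F(r)\}$.

The vector $\Omega^{-1/2}M(\theta_t)$ is within angle $\varphi_*$ of $u$. Hence $\sqrt{1+\Gamma'}\|M(\theta_t)\|_*\le2\|M(\theta_t)\|$, and (5) gives $\|\theta_{t+1}-M(\theta_t)\|\le2\zeta\|M(\theta_t)\|$. For small $\varphi_*$ and $c_*$ we conclude that
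$$(1+c_2\gamma/2)\min\{r,r_-\}\le\|\theta_{t+1}\|\le(1-c_2\gamma/2)\max\{r,r_+\}.\tag{9}$$

Lemma A.2(c) also gives $\|\theta_{t+1}\|\gtrsim\min\{ns^2r,s\}$. If $ns^2$ exceeds a large constant, we use this bound until $r\gtrsim s$ and then use (9). Otherwise $\gamma\asymp\log\Lambda$ and we use only (9). In both cases the norm enters $[r_-,r_+]$ within
$$C\Big(\frac1\gamma+\frac{\log_+(s/\|\theta_{t'}\|)}{\log\Lambda}\Big)$$
further steps. The iterate then lies in $\mathbb B(c_1s;\theta^*)$. By (8) and $\log\Lambda\ge\log(1+\Gamma)\gtrsim\gamma$, the total time is $O(T_0+1/\gamma)$.

In case (ii), $\gamma t'\le C$. So (8) and (9) bound all these iterates below in norm by $c's/\sqrt{1+2\Gamma}$, with $c'$ independent of $c_*$. On the other hand, (7) gives
$$\sqrt{D/N}\le s\sqrt{D/(m\Gamma)}\le2c_*s/\sqrt{1+2\Gamma}.$$
For small $c_*$, induction on $t$ shows that the last term of (5) never appears.

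**Step 4: few nodes.** Let $m<K_1D$. Then $\Gamma\ge1/(K_1\eta^2)$ is large, $\gamma=1$, and $\eta^2=D/(m\Gamma)$. By (3),
$$Z_j=ns\rho_j(\rho_ju+e_j),\qquad e_j=(g_ju/q+G_j)/\sqrt\Gamma.$$
Lemma E.1 gives
$$\mathbb E_m(\rho_j-1)^2+\sup_{\|v\|=1}\mathbb E_m\langle e_j,v\rangle^2\le C\eta^2,\qquad\|\widehat\Sigma^{-1}-I\|_{\rm op}\le C\eta.\tag{10}$$
Under (T) it also gives $\max_j\rho_j\le C$.

Let $a=\langle\theta,u\rangle>0$, and put $x=nsa$, $\bar w=\tanh x$ and $w_j=\rho_j\tanh\langle Z_j,\theta\rangle$. Suppose that (T) holds or that $x\ge1$. Then $\tanh(\rho_j^2x)\le C\bar w$, and Lemma E.3 yields
$$|w_j-\rho_j\tanh(\rho_j^2x)|\le C\bar w\,\frac{|\langle e_j,\theta\rangle|}a,\qquad|\rho_j\tanh(\rho_j^2x)-\bar w|\le C\bar w\,|\rho_j-1|.$$
For $\rho_j>2$, the second bound follows directly from $\tanh(\rho_j^2x)\le C\bar w$.

Since $\widehat v(\theta)=s\,\mathbb E_m[(\rho_ju+e_j)w_j]$, Cauchy–Schwarz and (10) give
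$$\|M_m(\theta)-\bar w\,\theta^*\|\le C\bar ws\,\frac\eta{\cos\varphi(\theta)}.\tag{11}$$

In case (ii), $x\ge\Gamma/10$ is large, so (11) puts $\theta_1$ in $\mathbb B(c_1s;\theta^*)$.

In case (iii), take $C_*$ large enough that the right side of (11) is at most $\bar ws/2$. Then $\cos\varphi(\theta_t)\ge\sqrt3/2$ for all $t\ge1$, and
$$\langle\theta_{t+1},u\rangle\ge\tfrac13\min\{s,\ ns^2\langle\theta_t,u\rangle\}.$$
After $O(1+T_0)$ steps we have $\langle\theta_t,u\rangle\ge s/3$. One more application of (11) reaches the ball. This completes (ii) and (iii).

**Step 5: random start.** Let $\widehat S=\frac1N\sum_jZ_jZ_j^\top$ and $J=\widehat\Sigma^{-1}\widehat S$. The operator $J$ is self-adjoint and positive semidefinite for the inner product given by $\widehat\Sigma$. Its rank is at most $p=\min\{m,d\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $v_1,v_2,\dots$ a $\widehat\Sigma$-orthonormal eigenbasis.

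For a unit vector $v$, Theorem 3.2 and (10) give, respectively,
$$\frac{v^\top\widehat Sv}{v^\top\widehat\Sigma v}=\begin{cases}(1+O(\zeta))\,q^2\big(1+\Gamma'\langle v,u\rangle^2\big),&m\ge K_1D,\\ ns^2\big(|\langle v,u\rangle|+O(\eta)\big)^2,&m<K_1D.\end{cases}$$
Evaluate this at $u$, at $v_1/\|v_1\|$, and on $u^\perp$. By Courant–Fischer,
$$1\le\lambda_1\le\Lambda^4,\qquad\cos\varphi(v_1)\ge\tfrac34,\qquad\lambda_2/\lambda_1\le(1+\Gamma\min\{1,m/D\})^{-1/2}.$$

Write $\theta_0=r_0z/\|z\|$, where $r_0=s\Lambda^{-k}$ and $z=\sum_i\alpha_iv_i$ is standard Gaussian. Given the data, each $\alpha_i$ is a centered Gaussian with variance in $[1/2,2]$. Outside an event of probability $\delta/2$,
$$|\alpha_1|\gtrsim\delta,\qquad\sum_{i\le p}\alpha_i^2\lesssim\frac p\delta,\qquad\|z\|^2\lesssim\frac d\delta,\qquad\frac1N\sum_j\|Z_j\|^4\lesssim\frac{n\Lambda^2d^2}\delta.$$
The last three bounds use Markov's inequality and (4).

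Take $t_0=\lceil C\tau\rceil$. The $v_1$-component of $J^{t_0}\theta_0$ then has norm $\gtrsim r_0\delta^{3/2}d^{-1/2}$, and the remainder is at most $1/100$ of it.

It remains to compare $\theta_{t_0}$ with $J^{t_0}\theta_0$. Since $0\le\tanh(x)/x\le1$, the map $M_m$ multiplies $\widehat\Sigma$-norms by at most $\lambda_1$. Since $|\tanh x-x|\le|x|^3$,
$$\|M_m(\theta)-J\theta\|\lesssim n\Lambda^2d^2\|\theta\|^3/\delta.$$
Telescoping gives $\|\theta_{t_0}-J^{t_0}\theta_0\|\lesssim t_0\lambda_1^{3t_0}n\Lambda^2d^2r_0^3/\delta$. Using $t_0ns^2\le\Lambda^{t_0}$, the ratio of this error to the $v_1$-component is at most
$$C\Lambda^{13t_0+2-2k}(d/\delta)^{5/2}.$$

Because $m\Gamma\ge D$, we have $\Lambda^\tau\ge\Lambda p/\delta\ge d/\delta\ge2$. So the ratio is below $1/100$ when $k\ge C\tau$ with $C$ large. Therefore $\cos\varphi(\theta_{t_0})\ge1/2$ and $\|\theta_{t_0}\|\ge s\Lambda^{-k-C\tau}$. Part (iii) holds simultaneously for all initializations, so it applies from $\theta_{t_0}$. This proves (iv). ∎

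## 5 Conclusion

On clustered data, EM attains the minimax accuracy at every SNR once the total sample size exceeds a constant multiple of the dimension. The batch size determines its speed, which we have characterized up to constants at bounded SNR for initializations of norm comparable to $s$. We do not know whether (T) is needed for distant initializations. We have also not shown that $T_*$ is tight as $s\to\infty$, or that $\tau$ is tight. Asymmetric mixtures and more components are natural next cases.

## A Proof of Theorem 3.1

Throughout the appendices, write $\theta=au+bw$, where $b\ge0$ and $w\perp u$ is a unit vector. Put $r=\|\theta\|$, $H=\langle Z,\theta\rangle$, $H_*=\langle Z,\theta^*\rangle$ and
$$h=(\mathbb EH^2)^{1/2}=q\sqrt n\,\|\Omega^{1/2}\theta\|.$$

**Lemma A.1.** *If $a\ge0$, then $M(\theta)=A\theta^*+B\theta$, where $B=q^2\,\mathbb E[\rho^2\operatorname{sech}^2H]$ and*
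$$\Gamma aB\le sA\le(n+1)s^2a,\qquad0<B\le q^2\big(1-c\min\{1,nr^2\}\big).$$

*Proof.* Apply Stein's identity in $x_i$ to $\mathbb E[x_iy_i\tanh H]$ with the noise held fixed, and average over $i$. This gives the stated $B$ and
$$A=\mathbb E\big[\tanh H+n^{-1}H\operatorname{sech}^2H\big].$$
Given $R$, we have $H\sim\mathcal N(\mu,\nu^2R^2)$, where $\mu=saR^2$ and $\nu^2=a^2+q^2b^2\ge r^2$.

Let $g'$ be standard normal. The function $f(x)=\mathbb E_{g'}\operatorname{sech}^2(x+\nu Rg')$ decreases on $[0,\infty)$, because it is a convolution of symmetric unimodal functions. Hence
$$\mathbb E[\tanh H\mid R]=\int_0^\mu f\in[\mu f(\mu),\mu].$$
The function $x\operatorname{sech}^2x$ is odd, 1-Lipschitz, and nonnegative for $x\ge0$. So $\mathbb E[H\operatorname{sech}^2H\mid R]\in[0,\mu]$. It follows that
$$sa\,\mathbb E[R^2\operatorname{sech}^2H]\le A\le(n+1)sa,$$
which is the first claim.

Finally, $f(\mu)\le f(0)$ gives $B\le q^2\big(1-\mathbb E[\rho^2\tanh^2(\sqrt n\,r\rho g')]\big)$. The event $\{\rho\ge1/2,\ |g'|\ge1\}$ has probability bounded below, and the second claim follows. ∎

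**Proof of (a).** The $u$-coordinate of $M(\theta)$ is $sA+Ba\ge(1+\Gamma)Ba$, and its orthogonal part is $Bbw$. ∎

**Proof of (b).** Let $\mathbb E_0$ denote expectation when $\theta^*=0$. The law of $(X,y)$ has density $\exp(H_*-\|X\theta^*\|^2/2)$ with respect to that null law, which is invariant under $y\mapsto-y$. Since $e^x(1-\tanh x)$ is even,
$$\mathbb E[Z(1-\tanh H_*)]=0,\qquad\text{that is,}\qquad M(\theta^*)=\theta^*.\tag{12}$$
The Jacobian is $\nabla M(\theta)=n^{-1}\mathbb E[ZZ^\top\operatorname{sech}^2H]\succeq0$. The same symmetry gives
$$\nabla M(\theta^*)=\tfrac1n\mathbb E_0\big[ZZ^\top\operatorname{sech}(H_*)e^{-\|X\theta^*\|^2/2}\big]\preceq\tfrac1n\mathbb E_0\big[X^\top Xe^{-\|X\theta^*\|^2/2}\big]\preceq q^{-n}I\preceq e^{-\Gamma/2}I.$$

Let $K$ and $c_0$ be the absolute constants of Lemma C.1, whose proof uses only (12) from this appendix.

Suppose first that $ns^2\le K$. Then $ns^2\asymp\Gamma\asymp\gamma$, and $\mathbb E\langle Z,v\rangle^4\le Cn^2$ for unit $v$. The inequality $|\operatorname{sech}^2x-\operatorname{sech}^2x'|\le(|x|+|x'|)|x-x'|$ and Hölder's inequality give
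$$\|\nabla M(\theta)-\nabla M(\theta')\|_{\rm op}\le Cn(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|.$$
Taking $\theta'=\theta^*$ shows that $\nabla M\preceq e^{-c\Gamma}I$ on $\mathbb B(c_1s;\theta^*)$ for a small $c_1\le c_0$. Taking $\theta'=0$, where $\nabla M(0)=q^2\Omega\succeq I$, shows that
$$I-\nabla M(\theta)\preceq C\gamma I\qquad\text{for }\|\theta\|\le3s.\tag{13}$$
Integrating along the segment from $\theta^*$ to $\theta$ proves both claims.

If $ns^2>K$, then $\gamma\ge1/2$, so (13) holds trivially. Fix $\theta$ and let $m\to\infty$ in Lemma C.1. The law of large numbers gives the first claim, and the triangle inequality gives the second. ∎

We also need lower bounds on the size of the update.

**Lemma A.2.** *For $\theta\ne0$:*

*(a) $\|M(\theta)\|_*\ge c\,(q/\sqrt n)\min\{h,1\}$.*

*(b) $\|M(\theta)\|_*\ge e^{-C\gamma}\min\{\|\theta\|_*,\ s/\sqrt{1+\Gamma}\}$.*

*(c) If $\cos\varphi(\theta)\ge1/2$, then $\langle M(\theta),\theta/r\rangle\ge c\min\{ns^2r,s\}$.*

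*Proof.* Put $U=H/h$. Then $\mathbb EU^2=1$, and $\mathbb EU^4\le C$ by (4). For $0\le h'\le h$, the inequality $x\tanh x\ge x^2/(1+x^2)$ and Cauchy–Schwarz give
$$\frac{\sqrt n}q\|M(\theta)\|_*\ge\frac{n\langle M(\theta),\theta\rangle}h\ge\mathbb E[U\tanh(h'U)]\ge\mathbb E\frac{h'U^2}{1+h'^2U^2}\ge\frac{h'}{1+Ch'^2}.$$
Take $h'=\min\{h,1\}$ for (a) and (c), noting that $h\ge nsr/2$ in (c). Take $h'=\min\{q\sqrt n\|\theta\|_*,\sqrt\gamma\}$ for (b). ∎

## B Proof of Theorem 3.2

Put $\vartheta=q\sqrt n\,\Omega^{1/2}\theta$, so that $H=\langle V,\vartheta\rangle$ and $\|\vartheta\|=h$. Then
$$\|\widehat v(\theta)-M(\theta)\|_*=\frac q{\sqrt n}\,\Delta(\theta),\qquad\Delta(\theta)=\|(\mathbb E_m-\mathbb E)V\tanh H\|.$$
Let $L=C\sqrt{m/D}$ be as in Lemma E.1. We apply Lemma E.2 to three classes, with moment bounds from (4).

1. The class $V\tanh H$ has envelope $Y_v^2$. Its uniform deviation is at most $C\sqrt{D/m}$.
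2. The matrix class $VV^\top\frac{\tanh H}H\mathbf 1\{\rho^2\le L\}$ has an envelope with $F_v^k\le L^{k-2}Y_v^{2k+4}$. Its uniform deviation is at most $C(\sqrt{D/m}+LD/m)\le C\sqrt{D/m}$.
3. The class $V\tanh(H)\mathbf 1\{\rho^2>L\}$ has an envelope with $F_v^k\le Y_v^{2k+4}/L^2$. Its uniform deviation is at most $C(L^{-1}\sqrt{D/m}+D/m)\le CD/m$.

The first function equals the second applied to $\vartheta$, plus the third. Therefore
$$\Delta(\theta)\le C\sqrt{D/m}\,\min\{1,\ h+\sqrt{D/m}\}.$$
If $\|\theta\|\ge\sqrt{D/N}$, then $h\ge\sqrt{D/m}$. So Lemma A.2(a) proves (5) with $\widehat v$ in place of $M_m$.

Under (T), no node has $\rho_j^2>L$. Moreover, $\mathbb E[\langle V,v\rangle^2\mathbf 1\{\rho^2>L\}]\le C/L$. The third class then contributes at most $Ch/L$, so $\Delta(\theta)\le C\sqrt{D/m}\min\{1,h\}$ for all $\theta$. The second class at $\theta=0$ gives the bound on $\mathbb E_mVV^\top-I$.

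Finally, since $1+\Gamma'\le3n$,
$$\|(\widehat\Sigma^{-1}-I)\widehat v\|_*\le C\sqrt{D/N}\sqrt{1+\Gamma'}\,\|\widehat v\|_*\le C\sqrt{D/m}\,\|\widehat v\|_*.$$
This transfers the bounds from $\widehat v$ to $M_m$. ∎

**Lemma B.1.** *If $N\ge CD$, then with probability at least $1-\delta$, inequality (6) holds for all $\theta_0$ and all $t\ge1$.*

*Proof.* By (3), Cauchy–Schwarz and Lemma E.1, every $\theta$ satisfies
$$\|M_m(\theta)\|\le\frac2N\sup_{\|v\|=1}\sum_j|\langle Z_j,v\rangle|\le C\Big(s+q\frac{\sqrt m+\sqrt D}{\sqrt N}\Big)\le C\Big(s+\frac1{\sqrt n}+\sqrt{\frac DN}\Big).$$
This suffices if $m<D$ or $ns^2>1$.

Otherwise the two norms are equivalent, and $z_t=n\|\theta_t\|^2$ is at most a constant for $t\ge1$. For $r\ge\sqrt{D/N}$, Lemma A.1 and (5) give
$$\|M_m(\theta)\|\le r\big(1+Cns^2+C\sqrt{D/m}-c\min\{1,nr^2\}\big).$$
For smaller $r$ they give $\|M_m(\theta)\|\le C\sqrt{D/N}$.

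Let $\bar z$ be a large constant times $ns^2+\sqrt{D/m}$. Then $z_{t+1}\le C\max\{z_t,\bar z\}$ for all $t$. If $t\ge1$ and $z_t\ge\bar z$, then $z_{t+1}\le z_t(1-cz_t)$, so $1/z_t$ increases by at least $c$. Hence $z_t\le C(\bar z+\min\{z_0,1/t\})$, and (2) finishes the proof. ∎

## C Proof of Theorem 3.3

**Lemma C.1.** *There are absolute constants $K\ge1$ and $c_0\le1/2$ with the following property. If $ns^2\ge K$ and $\eta\le c$, then with probability at least $1-\delta$, for all $\theta\in\mathbb B(c_0s;\theta^*)$,*
$$\|M_m(\theta)-\theta^*\|\le\big(\tfrac12e^{-\Gamma/32}+C\eta\big)\|\theta-\theta^*\|+C\sqrt{D/N}.$$

*Proof.* Here $\Gamma\ge1/2$, $N\ge D/\eta^2$, and $(1+\sqrt{D/m})/\sqrt\Gamma\le3$. We start from the identity
$$M_m(\theta)-\theta^*=\widehat\Sigma^{-1}\Big(\frac1N\sum_{i,j}x_i^j\epsilon_i^j-\frac1n\mathbb E_m[Z(1-\tanh H)]\Big).\tag{14}$$
The first sum has norm at most $C\sqrt{D/N}$ by Lemma E.1.

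Put $S=sR$ and $P=S/q$. In the expression $H=aR(S+g)+qR\langle G,\theta\rangle$, clip the second summand to $[-S^2/8,S^2/8]$, and call the result $\widetilde H$. If $S>2|g|$, then $\widetilde H\ge S^2/8$ and $H_*\ge S^2/8$, because $a\ge s/2$. Define
$$\chi=\max\big\{e^{-S^2/4},\ \mathbf 1\{S\le2|g|\}\big\},$$
which does not depend on $\theta$. Then $1-\tanh\widetilde H\le2\chi$, and $\operatorname{sech}^2\le4\chi$ between $\widetilde H$ and $H_*$. For unit $v$, (3) gives
$$|\langle Z,v\rangle|\le\frac{q^2}sP\big(P+|g|+|\langle G,v\rangle|\big),\qquad\chi^{1/4}|\langle Z,v\rangle|\le C\frac qs\big(1+g^2+\langle G,v\rangle^2\big).\tag{15}$$
We split the last term of (14) into three parts.

*Mean of the clipped term.* We have $|\widetilde H-H_*|\le\|\theta-\theta^*\|(|\langle Z,u\rangle|+|\langle Z,w\rangle|)$. By (12), (15) and Cauchy–Schwarz,
$$\frac1n\big\|\mathbb E[Z(1-\tanh\widetilde H)]\big\|\le\frac C\Gamma(\mathbb E\chi)^{1/2}\|\theta-\theta^*\|.$$
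Also $\mathbb E\chi\le3\mathbb Ee^{-S^2/8}=3(1+s^2/4)^{-n/2}$. The quantity $n\log(1+s^2/4)$ is at least $\log(1+K/4)$ and at least $\Gamma/4$. So for large $K$, this part is at most $\frac18e^{-\Gamma/32}\|\theta-\theta^*\|$.

*Fluctuation of the clipped term.* By (15), Lemma E.2 applies to $Z(1-\tanh\widetilde H)$ with $\sigma_0=L_0=Cq/s$. Uniformly in $\theta$, this part is at most
$$\frac{Cq}{ns}\Big(\sqrt{\frac Dm}+\frac Dm\Big)=C\sqrt{\frac DN}\,\frac{1+\sqrt{D/m}}{\sqrt\Gamma}\le C\sqrt{\frac DN}.$$

*Effect of clipping.* Put $\beta=1/(16c_0)$. If $H\ne\widetilde H$, then $P<8(b/s)|\langle G,w\rangle|$. In particular,
$$|\langle G,w\rangle|\le2\big(|\langle G,w\rangle|-\beta P\big)_+.$$
By the first bound in (15), Cauchy–Schwarz and Lemma E.1,
$$\frac1n\big\|\mathbb E_m[Z(\tanh H-\tanh\widetilde H)]\big\|\le\frac{Cb\,(\sqrt m+\sqrt D)}{m\Gamma}\,\Xi,\tag{16}$$
where $C$ does not depend on $c_0$ and
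$$\Xi=\sup_w\Big(\sum_j\big(|\langle G_j,w\rangle|-\beta P_j\big)_+^2\Big)^{1/2}=\sup_{w,\ \|z\|\le1}\sum_j\big(z_j\langle G_j,w\rangle-\beta P_j|z_j|\big).$$

We use the Sudakov–Fernique inequality: of two Gaussian processes with equal means, the one with larger increments has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). On our index set,
$$\|zw^\top-z'w'^\top\|_F^2\le\|z-z'\|^2+\|w-w'\|^2.$$
Given the $P_j$, we may therefore replace $\sum_jz_j\langle G_j,w\rangle$ by a sum of independent standard Gaussian linear forms in $z$ and in $w$. This gives
$$\mathbb E\Xi\le\sqrt d+\sqrt{m\,\mathbb E(|g|-\beta P)_+^2}.$$
Moreover,
$$\mathbb E(|g|-\beta P)_+^2\le\mathbb Ee^{-\beta^2P^2/2}=(1+\beta^2s^2/q^2)^{-n/2}\le(1+\beta^2)^{-\Gamma/2}.$$

The variable $\Xi$ is a $(1+\beta)$-Lipschitz function of the standard Gaussian variables $(G_j,y^j/q)_{j\le m}$. By Gaussian concentration, with the required probability,
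$$\Xi\le\sqrt m\,(1+\beta^2)^{-\Gamma/4}+C(1+\beta)\sqrt D.$$
So (16) is at most $Cb\big((1+\beta^2)^{-\Gamma/4}+(1+\beta)\eta\big)$. Since $\Gamma\ge1/2$, a small absolute $c_0$ makes this at most $(\frac18e^{-\Gamma}+C\eta)\,b$.

Insert the three bounds into (14), and use $b\le\|\theta-\theta^*\|$ and $\|\widehat\Sigma^{-1}\|_{\rm op}\le2$. ∎

**Proof of Theorem 3.3.** If $ns^2\ge K$, the theorem follows from Lemma C.1, because $\gamma\ge1/2$ and $2C\eta\le\sqrt\eta$.

If $ns^2<K$, then $q\asymp1$, $\sqrt{D/m}\asymp\gamma\eta$, and the two norms are equivalent. On the ball, $\|\theta\|\ge s/2\ge\sqrt{D/N}$. By (5) and (2), $\|M_m(\theta)-M(\theta)\|\le C\gamma\eta s\le C\gamma\varepsilon_*$. Now apply Theorem 3.1(b). ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4.2

Let $\theta^*,\theta\in\mathbb B(s/2;\theta^\circ)$. As a function of $\theta$, the divergence $\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_\theta)$ for the whole sample has gradient $N(\theta-M(\theta))$ and Hessian $N(I-\nabla M(\theta))$. The value of $\gamma$ varies by at most a constant factor over the ball. By (12) and (13),
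$$\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_\theta)\le CN\gamma\|\theta-\theta^*\|^2.$$

Let $\bar r=c\min\{s,\sqrt{d/(N\gamma)}\}$. By a volume argument, $\mathbb B(\bar r;\theta^\circ)$ contains $8^d$ points at mutual distance at least $\bar r/8$. They are also separated up to sign, because $\|\theta+\theta'\|\ge s$. By Fano's inequality, for one of these points the error is at least $\bar r/16$ with probability at least
$$1-\frac{CN\gamma\bar r^2+\log2}{d\log8}\ge\frac12.$$
By (2), $\bar r\gtrsim\min\{s,\varepsilon_*\}$. ∎

### D.2 Proof of Theorem 4.3

Constants in this proof may depend on $\bar s$. Write $\varphi_0=\varphi(\theta_0)$, and let $a_t,b_t$ be the coordinates of $\theta_t$ as in Appendix A. Put
$$T_1=\frac{\log(1/\cos\varphi_0)}{\log(1+\Gamma)},\qquad T_2=\frac{\log(1/\eta)}\Gamma.$$
The case $t=0$ holds because $b_0\ge s/40$. Otherwise $1\le t\le4\bar c\max\{T_1,T_2\}$. Both $T_i$ are at most $\log(1/\eta)/\log(1+\Gamma)$. For small $\bar c$ this forces $1+\Gamma\le\eta^{-1/4}$, so
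$$\sqrt{D/m}=\eta\sqrt{\Gamma\gamma}\le\gamma\eta^{7/8}.$$
Thus Theorem 3.2 applies. By (6), all iterates have norm at most $Cs$.

*Case $T_2\ge T_1$.* For $\|\theta\|\le Cs$ we have $h^2\le C\Gamma(1+\Gamma)$. Jensen's inequality and $\log\cosh x\le\min\{|x|,x^2\}$ give
$$B\ge\exp\big(-2\mathbb E[\rho^2\log\cosh H]\big)\ge e^{-C\min\{h,h^2\}}\ge e^{-C\Gamma}.$$
By (5), $b_{i+1}\ge e^{-C\Gamma}b_i-C\zeta s$ for every $i$. For small $\bar c$, therefore,
$$\ell(\theta_t)\ge b_t\ge\frac s{40}e^{-C\Gamma t}-\frac{C\zeta s}\gamma\ge\frac s{40}\eta^{1/4}-Cs\eta^{7/8}\ge s\sqrt\eta.$$

*Case $T_1>T_2$.* The part of $M(\theta_i)$ orthogonal to $u$ has norm at most $\min\{Cs,q/\sqrt n\}\le Cs/\sqrt{1+\Gamma}$. The quantity $q\sqrt{D/N}$ obeys the same bound. Lemma A.1 and (5) then give
$$|a_{i+1}|\le(1+\zeta)\big(1+(n+2)s^2\big)|a_i|+C\zeta s\le(1+\Gamma)^C|a_i|+C\zeta s.$$
Since $\zeta/\Gamma\le C\eta\le C\cos\varphi_0$,
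$$|a_t|\le Cs(1+\Gamma)^{Ct}\cos\varphi_0\le Cs\sqrt{\cos\varphi_0}.$$
If $\Gamma\ge1$, then $T_1\ge1/(4\bar c)$ gives $\cos\varphi_0\le2^{-1/(4\bar c)}$. If $\Gamma<1$, then $T_1>T_2$ gives $\cos\varphi_0\le\sqrt\eta$. In both cases $\ell(\theta_t)\ge s-|a_t|\ge s/2$ for small $\bar c$. ∎

### D.3 Proof of Proposition 4.4

Constants here may depend on $s$, and all estimates hold with probability tending to one. Since $N/d\asymp d^{1/12}$ and $n\gg\log m$, we have $\eta\to0$ and (T).

Let $\mathbf X\in\mathbb R^{N\times d}$ be the full design and $\Pi$ the projection onto its column space. Let $\mathbf Y\in\mathbb R^{N\times m}$ be block diagonal with blocks $y^j$. The soft labels $w^t_j=\tanh\langle Z_j,\theta_t\rangle$ satisfy
$$w^{t+1}=\tanh(Qw^t),\qquad\|\mathbf X\theta_{t+1}\|^2=w^{t\top}Qw^t,\qquad Q=\mathbf Y^\top\Pi\mathbf Y.$$
We show that the labels never leave a small box around their initial signs.

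Let $x=\mathbf Xu$, and let $\Pi_0$ project onto the column space of $\mathbf X(I-uu^\top)$. Then
$$Q=\mathbf Y^\top\Pi_0\mathbf Y+ff^\top,\qquad f=\frac{\mathbf Y^\top(I-\Pi_0)x}{\|(I-\Pi_0)x\|}.$$
The projection $\Pi_0$ is uniformly distributed of rank $d-1$ and independent of $(\mathbf Y,x)$. For fixed unit vectors $v,v'$, chi-square concentration and polarization give, with probability $1-O(d^{-2})$,
$$v^\top\Pi_0v'=\frac{d-1}N\langle v,v'\rangle+O\Big(\frac{\sqrt{d\log d}}N\Big).$$

Apply this to $x$ and the columns of $\mathbf Y$. Uniformly in $j$, we have $\|y^j\|^2=(1+o(1))q^2n$ and $(\mathbf Y^\top x)_j=sn+O(\sqrt{n\log d})$. We obtain three estimates.

- The diagonal entries of $\mathbf Y^\top\Pi_0\mathbf Y$ are $(1+o(1))q^2d/m$.
- In each row, its off-diagonal entries have absolute sum $O(\sqrt{d\log d})$.
- $f_j=\bar f\,(1+O(\sqrt{\log d/n}))$ for a common $\bar f$ with $\bar f^2=O(n/m)$.

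Next consider the initial labels. We have $|a|\le s\sqrt{\log d/d}$ for $a=\langle\theta_0,u\rangle$. Given $\theta_0$ and $R_j$, the variable $\langle Z_j,\theta_0\rangle$ is Gaussian with mean $saR_j^2$ and standard deviation at least $sR_j$. Since $m\log d/\sqrt n\to0$, all these variables exceed $\log d$ in absolute value.

Let $\varsigma_j$ be their signs. Then $\|w^0-\varsigma\|_\infty\le1/d$. Given $\theta_0$, the signs are independent with means at most $|a|\sqrt n$ in absolute value. Hoeffding's inequality and $N\ge d$ give $|\sum_j\varsigma_j|=O(m\sqrt{n\log d/d})$.

For every $w$ with $\|w-\varsigma\|_\infty\le1/d$, it follows that
$$|f_j\,f^\top w|=O\big(n\sqrt{n\log d/d}\big)=O(d^{5/8}\sqrt{\log d})=o(d/m).$$
Hence $\varsigma_j(Qw)_j=(1+o(1))q^2d/m$ uniformly in $j$ and $w$, and the box is invariant. Finally, $\|\theta_{t+1}\|^2\le2w^{t\top}Qw^t/N=O(d/N)\to0$, uniformly in $t$. ∎

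## E Useful Lemmas

**Lemma E.1.** *If $N\ge CD$, the following hold with probability at least $1-\delta$.*

- *Each of $\|\widehat\Sigma-I\|_{\rm op}$, $\|\widehat\Sigma^{-1}-I\|_{\rm op}$ and $\|\frac1N\sum_{i,j}x_i^j\epsilon_i^j\|$ is $O(\sqrt{D/N})$ and at most $1/2$.*
- *$\sum_j(R_j-\sqrt n)^2+\sum_jg_j^2+\sup_{\|v\|=1}\sum_j\langle G_j,v\rangle^2\le C(m+D)$.*
- *Under (T), $\max_j\rho_j^2\le L:=C\max\{1,\sqrt{m/D}\}$.*

*Proof.* The first two items are standard consequences of Bernstein's inequality, the sub-Gaussianity of $R-\sqrt n$, and singular value bounds for Gaussian matrices (Vershynin, 2018, Theorems 2.8.1, 3.1.1 and 4.6.1). The third follows from $\mathbb P(R^2>2n+3x)\le e^{-x}$ and a union bound. ∎

**Lemma E.2.** *Let $f_\theta$ be $\mathbb R^d$-valued functions of one node, continuous in $\theta$. Suppose that for each unit $v$, the class $\{\langle f_\theta,v\rangle\}$ is VC-subgraph of index $O(d)$. Suppose also that it has an envelope $F_v$ with $\mathbb EF_v^k\le k!\,\sigma_0^2L_0^{k-2}$ for all $k\ge2$. Then, with probability at least $1-\delta$,*
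$$\sup_\theta\|(\mathbb E_m-\mathbb E)f_\theta\|\le C\big(\sigma_0\sqrt{D/m}+L_0D/m\big).$$
*The same holds in operator norm for symmetric $d\times d$ matrices $f_\theta$, with $v^\top f_\theta v$ in place of $\langle f_\theta,v\rangle$.*

*Proof.* Fix $v$ and let $\Phi=m\sup_\theta|(\mathbb E_m-\mathbb E)\langle f_\theta,v\rangle|$. The maximal inequality for VC-subgraph classes gives $\mathbb E\Phi\le C\sqrt{md\,\mathbb EF_v^2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Reveal the nodes one at a time. The $j$th martingale difference of $\Phi$ is bounded in absolute value by $F_v(\text{node }j)+\mathbb EF_v$. Its $k$th conditional absolute moment is therefore at most $2^kk!\,\sigma_0^2L_0^{k-2}$. By Bernstein's inequality for martingales,
$$\Phi\le\mathbb E\Phi+C(\sigma_0\sqrt{mx}+L_0x)$$
with probability at least $1-e^{-x}$. Take $x=d\log9+\log(1/\delta)$ and a union bound over a $1/4$-net of the unit sphere. ∎

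Every class to which we apply this lemma has index $O(d)$. The subgraphs of $H$, $|H|$ and $\widetilde H$ are Boolean combinations of at most three positivity sets from function spaces of dimension $O(d)$. Composition with a fixed monotone function and multiplication by a fixed function each change the index by at most a constant factor (Kosorok, 2008, Lemma 9.9). Finally, $\tanh(x)/x$, with value $1$ at zero, is a monotone function of $|x|$.

**Lemma E.3.** *For $x>0$ and all real $z$, $|\tanh(x+z)-\tanh x|\le2|z|\tanh(x)/x$.*

*Proof.* If $x+z\ge0$, concavity of $\tanh$ on $[0,\infty)$ gives the bound without the factor $2$. Otherwise $|z|>x$, and the left side is at most $2\tanh|z|\le2|z|\tanh(x)/x$. ∎
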